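# The Price of Parameter-Free Stepsizes in Discounted Exponential-Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted exponential utility can be learned from one trajectory by a one-timescale or a two-timescale fixed-point algorithm. Naskar et al. (2026) recently proved $\widetilde O(1/\sqrt N)$ rates for both, using stepsizes that do not depend on the smallest visitation probability $\delta$. We determine how far such guarantees can be improved. Stepsizes tuned to $\delta$ give error of order $1/\sqrt{\delta N}$. We prove that every deterministic stepsize schedule, combined with any weighted average of the iterates, loses a factor $\sqrt{\ln N}$ for some $\delta$, and we construct a schedule that loses no more. The loss has a sharp threshold. Over the range $\delta\ge N^{-\kappa}$, the two-timescale algorithm can avoid it if and only if $\kappa\le1/2$. The optimal burn-in is therefore $\delta^{-2+o(1)}$, whereas the existing guarantee requires $N>e^{1/\delta}$. The one-timescale algorithm has the same threshold under an action gap, and without a gap it incurs the loss for every $\kappa>0$. The lower bounds use a four-state MDP and a reverse maximal inequality that treats all stepsizes and averaging weights at once.

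## 1 Introduction

Exponential utility is a standard model of risk aversion in Markov decision processes (MDPs). Under discounting, the recursive formulation of Porteus (1975) has a time-homogeneous Bellman equation. Thoppe et al. (2026) proposed two model-free algorithms that solve this equation from sampled transitions.

Naskar et al. (2026) gave finite-time rates for these algorithms under Markovian sampling. Their stepsizes are *parameter-free*: they are deterministic and do not use the unknown visitation probabilities. For the averaged one-timescale algorithm they obtain $O(\ln N/\sqrt N)$, provided that greedy actions are unique. For the two-timescale algorithm they obtain $O(\ln^{3/2}N/\sqrt N)$, provided that $N>e^{1/\delta}$. This leaves open whether better stepsizes or better averaging could remove the logarithms, the uniqueness assumption and the burn-in.

We answer this question by optimizing over all deterministic stepsizes and averaging weights. Our contributions are the following.

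1. **Lower bounds.** For either algorithm, every such choice has error $\Omega(\sqrt{\ln N/(\delta N)})$ for some $\delta$. The stepsizes may be non-monotone and may depend on the horizon. A single non-increasing stepsize sequence loses a power of $N$.

2. **Matching rates.** An explicit schedule has error $O(\sqrt{\ln N/(\delta N)})$ for every $\delta$, with no burn-in and no uniqueness assumption. The two-timescale algorithm also attains $O(1/\sqrt{\delta N})$ as soon as $N\ge\delta^{-2}$, even with tied actions. The exponent $2$ cannot be lowered, and no one-timescale schedule has this property for any polynomial burn-in.

**Related work.** Mortensen and Talebi (2025) and Bahrami, Mortensen, and Talebi (2026) study this criterion with a generative model. They focus on the risk parameter and the discount factor, which we hold fixed. For risk-neutral Q-learning, Li et al. (2024) and Peng (2026) give algorithm-specific bounds that match up to logarithms, and so do not resolve the factor studied here. Li et al. (2022) and Peng (2026) also choose stepsizes from observed visit counts. Such data-driven rules lie outside our lower bounds.

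The closest ideas come from stochastic optimization. Our measure of loss follows the price of adaptivity of Carmon and Hinder (2024). Ge et al. (2019) show that geometric stepsize decay brings the last iterate within a logarithm of the optimal least-squares rate, and Li et al. (2026) use such decay for parameter-free TD learning. Our schedule borrows this idea. In least squares, averaging removes the logarithm; we show that here it cannot.

It is known that a constant stepsize $\alpha$ causes bias of order $\alpha$ in smooth problems (Dieuleveut, Durmus, and Bach 2020) and of order $\sqrt\alpha$ in nonsmooth ones (Zhang et al. 2024). We prove versions of these facts for arbitrary schedules and combine them with the classical arguments of Riesz (1932) and Stein (1969). We know of no earlier tight bound on this price that covers all stepsizes and all averaging weights.

## 2 Review: The Discounted Exponential-Utility Criterion

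Consider an MDP with $S$ states, $A$ actions, kernel $\mathcal P$, rewards $|r|\le R$, discount factor $\gamma\in(0,1)$ and risk parameter $\theta>0$. For a pair $z=(s,a)$ and a positive vector $x$, let
$$
\widehat F(x,z,s')=e^{-\theta r(z)/\gamma}\Big[\min_{a'}x(s',a')\Big]^\gamma,\qquad F(x)(z)=\sum_{s'}\mathcal P(s'|z)\,\widehat F(x,z,s').
$$
Logarithms, powers and the ratio $\oslash$ act componentwise, and $\|\cdot\|$ is the sup norm. Since $F$ is monotone and homogeneous of degree $\gamma$,
$$
\|\ln F(x)-\ln F(x')\|\le\gamma\,\|\ln x-\ln x'\| \tag{1}
$$
(Thoppe et al. 2026). Its unique fixed point is $x^*$, and the optimal action values are $Q^*=-(\gamma/\theta)\ln x^*$.

Put
$$
K=e^{\theta R/\gamma},\qquad U=K^{1/(1-\gamma)},\qquad \mathcal K=[1/U,U]^{SA},\qquad \sigma=1-K^{-\gamma}.
$$
For $x\in\mathcal K$, the values of $\widehat F$ lie in $[1/U,U]$. Hence $x^*\in\mathcal K$.

## 3 Algorithms and Schedules

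### 3.1 Update Rules

A stationary behavior policy generates a Markov chain $z_n=(s_n,a_n)$ with transition matrix $P$. Both algorithms start from a deterministic $x_0=w_0\in\mathcal K$ and update
$$
x_{n+1}=x_n+\alpha_ne_{z_n}\big[\widehat F(w_n,z_n,s_{n+1})-x_n(z_n)\big], \tag{2}
$$
where $e_z$ is a standard basis vector.

**One-timescale algorithm.** Here $w_n=x_n$. The output is $\hat x=\sum_{n=0}^Nv_nx_n$.

**Two-timescale algorithm.** Here $\ln w_{n+1}=(1-\beta_n)\ln w_n+\beta_n\ln x_n$. The output is given by $\ln\hat x=\sum_{n=0}^Nv_n\ln w_n$. In the notation of Naskar et al. (2026), $g_n=x_n$ and $Q_n=-(\gamma/\theta)\ln w_n$.

A *schedule* for horizon $N$ consists of deterministic stepsizes $\alpha_n,\beta_n\in[0,1]$ and a deterministic probability vector $v$. This includes the last iterate, Polyak–Ruppert averaging and tail averaging. All iterates stay in $\mathcal K$. The error is
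$$
\mathcal E=\mathbb E\|\ln\hat x-\ln x^*\|.
$$
Up to constants, it equals both the expected relative error in $x^*$ and the expected error in $Q^*$.

### 3.2 Measuring the Price

Fix $\theta$, $\gamma$, $R>0$, an integer $d\ge8$, and constants $C_{\rm mix}\ge4$ and $\rho\in[1/2,1)$. An *instance* consists of an MDP with $SA\le d$, a behavior policy, a law for $z_0$ and a point $x_0\in\mathcal K$, subject to the following condition.

**Assumption 1 (Geometric Mixing).** The chain has a positive stationary law $\eta$, and $\|P^t(z,\cdot)-\eta\|_{\rm TV}\le C_{\rm mix}\rho^t$ for all $z$ and $t$.

Write $\delta=\min_z\eta_z$. Also fix $\chi$ with $0<\chi\le K-(1+\sigma)^{1/\gamma}$, which is possible because $1+\sigma<1/(1-\sigma)=K^\gamma$. An instance is *gapped* if, at every state, the smallest entry of $x^*(s,\cdot)$ is at least $\chi$ below the others.

Throughout, $c$ and $C$ denote positive constants that depend only on these fixed parameters and on $\kappa$ below. They never depend on $\delta$ or $N$.

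For $\kappa\in(0,1]$, the price of parameter-free stepsizes is
$$
\Lambda_N(\kappa)=\inf_{\text{schedules}}\ \ \sup_{\text{instances with }\delta\ge N^{-\kappa}}\sqrt{\delta N}\;\mathcal E .
$$

## 4 Main Results

**Theorem 4.1 (Price of Parameter-Free Stepsizes).** For fixed $\kappa$ and $N\to\infty$, the order of $\Lambda_N(\kappa)$ is as follows.

| Algorithm | Instances | $0<\kappa\le\frac12$ | $\frac12<\kappa\le1$ |
|---|---|---|---|
| One-timescale | all | $\Theta(\sqrt{\ln N})$ | $\Theta(\sqrt{\ln N})$ |
| One-timescale | gapped | $\Theta(1)$ | $\Theta(\sqrt{\ln N})$ |
| Two-timescale | all, or gapped | $\Theta(1)$ | $\Theta(\sqrt{\ln N})$ |

This follows directly from Theorems 4.2 and 4.5.

### 4.1 Lower Bounds

**Theorem 4.2 (Lower Bound for Every Schedule).** Fix $\kappa\in(0,1]$. For $N\ge C$ and every schedule, the following hold.

(a) The one-timescale algorithm has $\mathcal E\ge c\sqrt{\ln N/(\delta N)}$ on some instance with $\delta\ge N^{-\kappa}$.

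(b) If $\kappa>1/2$, each algorithm has $\mathcal E\ge c\sqrt{\ln N/(\delta N)}$ on some gapped instance with $\delta\ge N^{-\kappa}$.

(c) For every $\delta\le1/268$, each algorithm has $\mathcal E\ge c/\sqrt{\delta N+\ln N}$ on some gapped instance with that value of $\delta$.

**Remark 4.3.** Each part uses one fixed MDP, which the designer of the schedule may know. Only one action probability of the behavior policy and one coordinate of $x_0$ vary.

The stepsizes of Naskar et al. (2026), truncated at $1$, belong to a narrower class. In that class the loss is polynomial.

**Corollary 4.4 (Monotone Stepsizes).** Let one eventually non-increasing sequence $(\alpha_n)$ be used for all horizons, while $(\beta_n)$ and $v$ may depend on $N$. Consider the guarantee $\mathcal E\le N^b/\sqrt{\delta N}$ for all $N\ge N_0$, with $N_0$ independent of the instance. If either algorithm meets it on all gapped instances, then $b\ge1/6$. If the one-timescale algorithm meets it on all instances, then $b\ge1/4$.

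### 4.2 Matching Convergence Rates

Let $p$ be the smallest positive even integer with $32U^4d\gamma^p\le1$, and put $c_1=1/(8pU^2)$. Let $N\ge12$ and $M=\lfloor N/3\rfloor$, and choose a design parameter $\lambda\in[1/N,1]$.

Use zero stepsizes for the first $N-2M$ transitions, and renumber the remaining ones from $0$. Set
$$
\frac1{\alpha_n}=1+c_1\sum_{k<n}\lambda_k,\qquad
\lambda_k=\begin{cases}\min\{\lambda,\,N^{-1+2k/M}\},&k<M,\\0,&k\ge M.\end{cases} \tag{3}
$$
During the first $M$ steps, $\lambda_k$ acts as a guess for $\delta$ that grows geometrically up to $\lambda$. Afterwards the stepsize is the constant $\alpha:=\alpha_M=\Theta(1/(\lambda N))$.

The one-timescale algorithm outputs the mean of $x_M,\dots,x_{2M-1}$. The two-timescale algorithm outputs $w_{2M}$ and uses
$$
\beta_n=1\quad(n<M),\qquad \frac1{\beta_n}=\frac1\alpha+\frac{(1-\gamma)(n-M)}2\quad(n\ge M). \tag{4}
$$

**Theorem 4.5 (Finite-Time Convergence).** These schedules satisfy the following bounds.

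(a) If $\delta\ge\lambda$, both algorithms have $\mathcal E\le C/\sqrt{\lambda N}$.

(b) If $\delta<\lambda$, both algorithms have $\mathcal E\le C\sqrt{\ln N/(\delta N)}$.

(c) If $\delta\ge\lambda=N^{-1/2}$, the two-timescale algorithm has $\mathcal E\le C/\sqrt{\delta N}$. On gapped instances, so does the one-timescale algorithm.

The choice $\lambda=\delta$ gives the tuned rate $1/\sqrt{\delta N}$. The choices $\lambda=1$ and $\lambda=N^{-1/2}$ are parameter-free and give the upper bounds in Theorem 4.1. They use neither the mixing constants nor the gap.

**Remark 4.6 (Optimal Burn-in).** Part (c) removes all logarithms once $N\ge\delta^{-2}$. By Theorem 4.2(b), no schedule does so for all $N\ge\delta^{-2+\epsilon}$, for any $\epsilon>0$.

**Remark 4.7 (Unknown Horizon).** Restart on epochs of doubling length and report the output of the last completed epoch. That epoch has length at least $N/4$, so the parameter-free rates and the burn-in change only by constants.

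## 5 Proof Outlines

This section reduces the theorems to lemmas. The appendices contain all remaining proofs.

### 5.1 Proof of Theorem 4.2

The argument has three steps. When all pairs are visited often, the nonlinearity turns noise into bias, so the output must be read just after small steps. When a pair is visited rarely, its output depends on a much longer stretch of the past. These two facts force $\Theta(\ln N)$ different visitation rates to rely on different parts of the trajectory, and so some rate gets only a $1/\ln N$ share of the data.

**The instance.** The states are $\mathsf h,\mathsf c,+,-$ and the actions are $1,2$. Let $0<q\le q_0:=1/32$.

| Pair | Next state | $e^{-\theta r/\gamma}$ | Behavior probability |
|---|---|---|---|
| $(\mathsf h,1)$ | $\mathsf h$ | $1$ | $1-q$ |
| $\mathsf e:=(\mathsf h,2)$ | $\mathsf c$ | $K$ | $q$ |
| $\mathsf g:=(\mathsf c,1)$ | $+$ or $-$, equally likely | $1$ | $1/2$ |
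| $(\mathsf c,2)$ | $\mathsf h$ | $K_0$ | $1/2$ |
| $(\pm,1)$ | $\mathsf h$ | $(1\pm\sigma)^{1/\gamma}$ | $1/2$ |
| $(\pm,2)$ | $\mathsf h$ | $K$ | $1/2$ |

The third column lies in $[1/K,K]$, so $|r|\le R$. Substitution shows that this column is also $x^*$. The *tied* version has $K_0=1$ and is used for part (a). The *gapped* version has $K_0=K$ and is used for parts (b) and (c).

From any pair, $z_3=(\mathsf h,1)$ with probability at least $(1-q)^3\ge7/8$. The distance to stationarity at time $t$ is thus at most $8^{-\lfloor t/3\rfloor}\le4\cdot2^{-t}$, and Assumption 1 holds. Moreover,
$$
\eta_{\mathsf g}=\frac q{2+3q}\in\Big[\frac q3,\frac q2\Big],\qquad \delta=\frac q{8+12q}\in\Big[\frac q9,\frac q8\Big].
$$
For $t\ge2$, the event $s_t\ne\mathsf h$ requires $z_{t-1}=\mathsf e$ or $z_{t-2}=\mathsf e$. Also, $\mathsf g$ can only follow $\mathsf e$. Hence, for every $z$,
$$
P^t(z,\mathsf e)\le q,\quad P^t(\mathsf g,\mathsf g)\le q\quad(t\ge1),\qquad P^t(\mathsf g,\mathsf e)\ge q(1-2q)\quad(t\ge2). \tag{5}
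$$

**The iterates.** Take $z_0\sim\eta$. Take $x_0=x^*$, except that $x_0(\mathsf g)=1-\iota\sigma$ with $\iota\in\{0,1\}$. Let $\mathcal E(q)$ be the larger of the errors for the two values of $\iota$.

By induction, the following hold for both $x_n$ and $w_n$:

- the $\mathsf g$-coordinate lies in $[1-\sigma,1+\sigma]$;
- the $\mathsf e$-coordinate is at least $K(1-\sigma)^\gamma\ge1$;
- every other coordinate equals that of $x^*$.

Let $I_k=\mathbf 1\{z_k=\mathsf g\}$, and let $\varepsilon_k$ be independent uniform signs that determine $s_{k+1}$ when $I_k=1$. The signs are independent of the $\sigma$-field $\mathcal G$ generated by the trajectory with $+$ and $-$ identified. For both algorithms,
$$
x_n(\mathsf g)=1+\sigma\sum_{k<n}W_{k,n}\varepsilon_k-\iota\sigma\prod_{l<n}(1-\alpha_lI_l),\qquad W_{k,n}=\alpha_kI_k\prod_{k<l<n}(1-\alpha_lI_l). \tag{6}
$$
Note that $\sum_kW_{k,n}\le1$.

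For the two-timescale algorithm, $\ln\hat x$ is a deterministic convex combination of the vectors $\ln x_n$. In the lower-bound proofs, $v$ denotes the weights of that combination, so that $\ln\hat x=\sum_nv_n\ln x_n$.

Define
$$
T_n=\sum_{k<n}\alpha_k,\qquad W_k=\sum_{n>k}v_nW_{k,n},\qquad \overline W_k(q)=\mathbb EW_k.
$$
Let $\nu$ be the law of $T_n$ when $n$ is drawn from $v$. For subsets of the real line, $|\cdot|$ is Lebesgue measure.

**Lemma 5.1 (Initialization).** $\mathcal E(q)\ge\frac\sigma2\,\nu([0,1/(2q)])$.

**Lemma 5.2 (Variance).** Let $h=1/(2q)$. For $t\in[T_k,T_{k+1})$,
$$
\overline W_k(q)\ge\frac{\alpha_k}{12}\cdot\frac{\nu((t,t+h])}h. \tag{7}
$$
For every set $B\subseteq\{0,\dots,N-1\}$,
$$
\sum_{k\in B}\overline W_k(q)\le C\,\mathcal E(q)\sqrt{q\,\#B+\ln N}+\frac1N. \tag{8}
$$

For $a>0$, let $E_a$ be the union of the intervals $[T_k,T_{k+1})$ with $k<N$ and $\alpha_k\le a$. Then $|E_a|\le Na$. Call an index $n$ *$a$-noisy* if $T_n\ge8$ and $|E_a\cap[T_n-8,T_n)|<1$.

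**Lemma 5.3 (Bias).** Let $\psi(a)=\sqrt a$ for the one-timescale algorithm on the tied version, and $\psi(a)=a$ for either algorithm on the gapped version. Then
$$
\mathcal E(q_0)\ge c\,\psi(a)\sum_{n\text{ is }a\text{-noisy}}v_n .
$$

The next lemma is a truncated, one-sided form of Stein's reverse maximal inequality.

**Lemma 5.4 (Reverse Maximal Inequality).** Let $X\subset[H,\infty)$ be finite, with $\nu(X)\ge1/2$ and $\big|\bigcup_{x\in X}[x-8,x)\big|\le D\le H/4$. Then
$$
\int_0^\infty\nu^*(t)\,dt\ge\frac14\ln\frac H{4D},\qquad\text{where }\ \nu^*(t)=\sup_{8\le h\le H}\frac{\nu((t,t+h])}h .
$$

**Parts (a) and (b).** Decreasing $\kappa$ shrinks the class of instances, so assume $\kappa\le3/4$. Let $q_j=2^{-j}q_0$ for $0\le j\le J$, where $J$ is the largest index with $q_J\ge9N^{-\kappa}$. All these instances have $\delta\ge N^{-\kappa}$. Put $H=1/(2q_J)\ge N^\kappa/36$ and
$$
\Lambda=\max\Big\{1,\ \max_j\sqrt{q_jN}\,\mathcal E(q_j)\Big\}.
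$$
It suffices to show $\Lambda\ge c\sqrt{\ln N}$, so we may assume $\Lambda\le\ln N$.

Choose $a$ with $\psi(a)=\ln^2N/\sqrt N$. For large $N$, Lemma 5.1 at $q_J$ gives $\nu([0,H])\le1/4$. Lemma 5.3 shows that the $a$-noisy indices have total weight at most $1/4$. Hence the set
$$
X=\{T_n:\ T_n>H,\ n\text{ is not }a\text{-noisy}\}
$$
has $\nu(X)\ge1/2$.

Each interval $[x-8,x)$ with $x\in X$ meets $E_a$ in measure at least $1$. A maximal disjoint family of these intervals therefore has at most $Na$ members, and every other interval meets one of them. Their union thus has measure at most $D:=24Na$.

In case (a), $Na=\ln^4N$. In case (b), $Na=\sqrt N\ln^2N$ and $\kappa>1/2$. In both cases $\ln(H/4D)\ge c\ln N$.

For every $h\in[8,H]$, some $1/(2q_j)$ lies in $[h,2h]$. Also, $\nu^*$ vanishes on $[T_N,\infty)$. So (7) and Lemma 5.4 give
$$
\sum_{k<N}\max_j\overline W_k(q_j)\ge\frac1{24}\int_0^\infty\nu^*(t)\,dt\ge c\ln N .
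$$
Partition $\{0,\dots,N-1\}$ into sets $B_0,\dots,B_J$ according to a maximizing index $j$. By (8), the bound $q_jN\ge N^{1/4}$ and Cauchy–Schwarz,
$$
c\ln N\le\sum_{j=0}^J\left(C\Lambda\sqrt{\frac{\#B_j}N+\frac{\ln N}{N^{1/4}}}+\frac1N\right)\le C\Lambda\sqrt{J+1}.
$$
Since $J\le C\ln N$, this gives $\Lambda\ge c\sqrt{\ln N}$.

**Part (c).** As $q$ ranges over $(0,q_0]$, $\delta$ ranges over $(0,1/268]$. Let $h=1/(2q)$. If $\nu([0,h])\ge1/2$, Lemma 5.1 gives $\mathcal E(q)\ge\sigma/4$. Otherwise, integrating (7) gives
$$
\sum_k\overline W_k(q)\ge\frac1{12h}\sum_nv_n\min\{T_n,h\}\ge\frac1{24},
$$
and (8) with $B=\{0,\dots,N-1\}$ finishes the proof. ∎

### 5.2 Proof of Theorem 4.5

After the initial idle period, the law of the chain is within $C_{\rm mix}\rho^{N/3}$ of $\eta$, and the iterates have not moved. The error is bounded, so assuming $z_0\sim\eta$ changes it by at most $C/\sqrt N$. We make this assumption from now on.

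Put
$$
\Delta_n=\ln(x_n\oslash x^*),\qquad \Gamma_n=\ln(w_n\oslash x^*),\qquad \Theta_n=\ln(F(w_n)\oslash x^*).
$$
By (1), $\|\Theta_n\|\le\gamma\|\Gamma_n\|$.

Conditioning on the past at a lag of one mixing time would introduce extra logarithms. We instead couple the chain backwards in time. (Peng (2026) also uses the reversed chain, to control initialization error.)

**Lemma 5.5 (Decoupling).** Let $X_k$ be real functions of $(z_0,\dots,z_k)$, with $X_0$ constant and $|X_{k+1}-X_k|\le\alpha_k$. Then, for all $n$ and all pairs $i$,
$$
\Big|\,\mathbb E[X_n^p\mid z_n=i]^{1/p}-\mathbb E[X_n^p]^{1/p}\Big|\le C\alpha_n .
$$

**Lemma 5.6 (Moments).** If $\lambda_k\le\delta$ for all $k<m$, then $\mathbb E\|\Delta_n\|^2+\mathbb E\|\Gamma_n\|^2\le C\alpha_{\min\{n,m\}}$ for $0\le n\le2M$.

**Lemma 5.7 (Averaging).** Suppose $\delta\ge\lambda$. For the two-timescale algorithm, and for the one-timescale algorithm on gapped instances,
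$$
\mathcal E\le C\left(\frac1{\delta N\sqrt\alpha}+\frac1{\sqrt{\delta N}}+\alpha\right).
$$

The logarithm is bi-Lipschitz on $[1/U,U]$. So Lemma 5.6 with $m\le M$ gives $\mathcal E\le C\sqrt{\alpha_m}$ for both outputs. Taking $m=M$ proves part (a).

Part (b) is trivial if $\delta<2/N$. Otherwise, let $m<M$ be the first index with $\lambda_m>\delta$. Then
$$
\sum_{k<m}\lambda_k=\frac{N^{-1+2m/M}-N^{-1}}{N^{2/M}-1}\ge\frac{c\,\delta N}{\ln N}.
$$
Hence $\alpha_m\le C\ln N/(\delta N)$, which proves part (b).

In part (c), $\alpha=\Theta(N^{-1/2})$ and $\delta N\alpha\ge c$. Each term in Lemma 5.7 is then at most $C/\sqrt{\delta N}$. ∎

## 6 Conclusions and Future Work

For both exponential-utility algorithms, not knowing the visitation probabilities costs a factor of order $\sqrt{\ln N}$, even under the best deterministic stepsizes and averaging weights. A second timescale, or an action gap, removes this cost after $\delta^{-2}$ samples, and the exponent $2$ is optimal.

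We have not optimized the dependence on $\theta$, $\gamma$ or $d$, and we have not determined the price inside the window $\delta=N^{-1/2-o(1)}$. Our lower bounds also leave open whether signed weights, as in Richardson–Romberg extrapolation, can do better.

## Appendix A: Proofs of the Lemmas for Theorem 4.2

We use two standard facts about independent uniform signs. Khintchine's inequality states that $\mathbb E|\sum_ka_k\varepsilon_k|\ge\|a\|_2/\sqrt3$. The inequality of Harris (1960) states that two coordinatewise non-decreasing functions of the signs have nonnegative covariance. We also use $\prod_l(1-t_l)\ge1-\sum_lt_l$ for $t_l\in[0,1]$.

**Proof of Lemma 5.1.** Take $\iota=1$. Since $\ln x\le x-1$, both algorithms satisfy $\ln\hat x(\mathsf g)\le\sum_nv_n(x_n(\mathsf g)-1)$. By (6) and $\mathbb EI_l\le q$, the right side has expectation at most
$$
-\sigma\sum_nv_n\max\{1-qT_n,0\}\le-\frac\sigma2\,\nu([0,1/(2q)]).
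$$
As $\ln x^*(\mathsf g)=0$, the claim follows. ∎

**Proof of Lemma 5.2.** Let $t\in[T_k,T_{k+1})$ and $T_n\in(t,t+h]$. Then $n>k$ and $T_n-T_{k+1}\le h$. By (5),
$$
\mathbb EW_{k,n}\ge\alpha_k\eta_{\mathsf g}\big(1-q(T_n-T_{k+1})\big)\ge\frac{\alpha_kq}6=\frac{\alpha_k}{12h}.
$$
Summing against $v_n$ gives (7).

For (8), take $\iota=0$ and condition on $\mathcal G$. Formula (6) defines $x_n(\mathsf g)\in(0,2)$ for all $\varepsilon\in[-1,1]^N$. For either output rule, it gives
$$
\frac{\partial\ln\hat x(\mathsf g)}{\partial\varepsilon_k}\ge\frac\sigma2W_k .
$$
Put $Z=\sum_kW_k\varepsilon_k$. Then $\ln\hat x(\mathsf g)-\sigma Z/2$ and $\operatorname{sign}Z$ are both non-decreasing in the signs. With $\operatorname{sign}0=0$, the latter has mean zero. The inequalities of Harris and Khintchine give
$$
\mathbb E\big[|\ln\hat x(\mathsf g)|\ \big|\ \mathcal G\big]\ge\mathbb E\big[\ln\hat x(\mathsf g)\operatorname{sign}Z\ \big|\ \mathcal G\big]\ge\frac\sigma2\,\mathbb E\big[|Z|\ \big|\ \mathcal G\big]\ge c\|W\|_2 .
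$$
Thus $\mathbb E\|W\|_2\le C\mathcal E(q)$.

Generate the actions at $\mathsf h$ from independent Bernoulli($q$) coins, one for each time $k\ge1$. For $k\ge2$, $I_k$ is at most the coin at time $k-1$. So $\sum_{k\in B}I_k$ is dominated by $2+\mathrm{Bin}(\#B,q)$. By the exponential Markov inequality, it exceeds $u:=2+2q\,\#B+\ln N$ with probability at most $1/N$.

Outside that event, $\sum_{k\in B}W_k\le\sqrt u\,\|W\|_2$, because $W_k=0$ unless $I_k=1$. On that event, $\sum_kW_k\le1$. Taking expectations gives (8). ∎

**Proof of Lemma 5.3.** Take $q=q_0$ and $\iota=0$, and put $u_k=x_k(\mathsf g)-1\in[-\sigma,\sigma]$. Given $\mathcal G$, this is a weighted sum of signs with variance
$$
\sigma^2\sum_lW_{l,k}^2\ge\sigma^2aY_k,\qquad Y_k:=\sum_{l<k:\ \alpha_l>a}\alpha_lI_l\prod_{l<j<k}(1-\alpha_jI_j)^2\in[0,1].
$$

*Two-timescale algorithm.* For $|u|<1$, we have $\ln(1+u)\le u-u^2/8$. Therefore
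$$
\mathcal E(q_0)\ge-\mathbb E\ln\hat x(\mathsf g)\ge c\,a\sum_nv_n\,\mathbb EY_n. \tag{9}
$$

*One-timescale algorithm.* Let $I'_k=\mathbf 1\{z_k=\mathsf e\}$, and define $W'_{k,n}$ as in (6) with $I'$ in place of $I$. These weights are $\mathcal G$-measurable, and
$$
1-\frac{x_n(\mathsf e)}K=\sum_{k<n}W'_{k,n}\phi_k,\qquad \phi_k=1-\min\{K_0,1+u_k\}^\gamma .
$$
In the gapped version, $1+u_k\le K_0$, so $\phi_k\ge-\gamma u_k+\gamma(1-\gamma)u_k^2/8$. In the tied version, $\phi_k\ge\gamma\max\{-u_k,0\}$, and symmetry and Khintchine's inequality give $\mathbb E[\phi_k|\mathcal G]\ge c\sqrt{aY_k}\ge c\sqrt a\,Y_k$. In both versions, then, $\mathbb E[\phi_k|\mathcal G]\ge c\,\psi(a)Y_k$. Using $-\ln x\ge1-x$, we obtain
$$
\mathcal E(q_0)\ge-\mathbb E\ln\frac{\hat x(\mathsf e)}K\ge c\,\psi(a)\sum_nv_n\,\mathbb E\sum_{k<n}W'_{k,n}Y_k. \tag{10}
$$

All terms in the sums (9) and (10) are nonnegative. It remains to show that the expectation multiplying $v_n$ is at least $c$ when $n$ is $a$-noisy.

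Let $L$ be the set of $l$ with $\alpha_l>a$ and $[T_l,T_{l+1})\subseteq[T_n-8,T_n-2)$. Every stepsize is at most $1$, so these intervals cover $[T_n-7,T_n-3)\setminus E_a$. Hence $\sum_{l\in L}\alpha_l\ge3$. By (5),
$$
\mathbb EY_n\ge\sum_{l\in L}\alpha_l\,\eta_{\mathsf g}(1-16q_0)\ge c .
$$

Next, let $l\in L$ and $l+2\le k<n$. By (5), $\mathbb E[I_lI'_k]\ge\eta_{\mathsf g}q_0(1-2q_0)$. By (5) and the Markov property, $\mathbb E[I_lI_jI'_k]\le\eta_{\mathsf g}q_0^2$ for $l<j<k$, and $\mathbb E[I_lI'_kI'_j]\le\eta_{\mathsf g}q_0^2$ for $j>k$. Since $T_n-T_l\le8$,
$$
\mathbb E\Big[I_lI'_k\prod_{l<j<k}(1-\alpha_jI_j)^2\prod_{k<j<n}(1-\alpha_jI'_j)\Big]\ge\eta_{\mathsf g}q_0(1-18q_0)\ge c .
$$
Multiply by $\alpha_l\alpha_k$ and sum over $l$ and $k$. For each $l\in L$ we have $\sum_{l+2\le k<n}\alpha_k\ge1$. Hence $\mathbb E\sum_kW'_{k,n}Y_k\ge c$. ∎

**Proof of Lemma 5.4.** We use Riesz's rising-sun argument. Let $\nu'$ be the restriction of $\nu$ to $X$, and fix $y\in[1/H,1/(4D)]$. Define
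$$
\varphi(t)=yt+\nu'((t,\infty)),\qquad \underline\varphi(t)=\min_{s\ge t}\varphi(s),\qquad O=\{t:\varphi(t)>\underline\varphi(t)\}.
$$
The function $\varphi$ has slope $y$ and finitely many downward jumps. So $\underline\varphi$ is continuous and piecewise linear, with slope $0$ on $O$ and slope $y$ elsewhere. The difference $\underline\varphi(t)-yt$ equals $\nu(X)$ far to the left and $0$ far to the right. Therefore $y|O|=\nu(X)\ge1/2$.

If $t\in O$, then $\nu'((t,t+h])>yh$ for some $h>0$. This forces $h<1/y\le H$. It also forces $(t,t+h]$ to contain some $x\in X$, and so $t>0$. If $h<8$, then $t\in[x-8,x)$, and such points have total measure at most $D$. Consequently,
$$
|\{t>0:\nu^*(t)>y\}|\ge\frac1{2y}-D\ge\frac1{4y}.
$$
Integrating over $y\in[1/H,1/(4D)]$ proves the lemma. ∎

## Appendix B: Proof of Corollary 4.4

We may assume $0<b<1/4$. In this proof, constants may depend on the sequence $(\alpha_n)$, which is non-increasing from some index $n_0\ge1$.

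By Lemma 5.1 at $q_0$, the indices with $T_n>16$ have total weight at least $1/2$ for large $N$. If $\alpha_{N-1}>0$, take $a=\alpha_{N-1}/(2n_0)$. Only indices below $n_0$ contribute to $E_a$, so $|E_a|<1$. Every index with $T_n>16$ is therefore $a$-noisy, and Lemma 5.3 gives
$$
\psi(\alpha_{N-1})\le CN^{b-1/2}.
$$
This bound is trivial if $\alpha_{N-1}=0$.

Summing over horizons gives $T_N\le CN^{b'}$, where $b'=2b$ in the tied case and $b'=b+1/2$ in the gapped case. Choose $q=cN^{-b'}$ so that $T_N\le1/(2q)$. Lemma 5.1 and the assumed guarantee then give
$$
\frac\sigma2\le\mathcal E(q)\le CN^{b+b'/2-1/2}
$$
for all large $N$. Hence $2b+b'\ge1$, which is the claim in both cases. ∎

## Appendix C: Proofs of the Lemmas for Theorem 4.5

Let $P^*(i,j)=\eta_jP(j,i)/\eta_i$ be the reversed kernel, and let $\mathcal F_n$ be generated by $z_0,\dots,z_n$. By (3), $1/\alpha_n\ge1$ increases by at most $1$ per step. Hence
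$$
\alpha_k\le(1+n-k)\,\alpha_n\qquad(k\le n). \tag{11}
$$

**Proof of Lemma 5.5.** By Lemma D.1, there is $t_0\le C$ such that any two rows of $(P^*)^{t_0}$ are within total variation distance $1/2$. Couple two $P^*$-chains, started from $i$ and from $\eta$, in blocks of length $t_0$. They can be made to agree from a time $\tau$ onwards, where $\mathbb P(\tau>jt_0)\le2^{-j}$.

Read the first $n+1$ states of each chain backwards. The first resulting path has the law of $(z_0,\dots,z_n)$ given $z_n=i$, and the second has the unconditional law. The two paths give the same value of $X_{\max\{n-\tau,0\}}$. By (11), their values of $X_n$ differ by at most $2\tau(1+\tau)\alpha_n$. Minkowski's inequality finishes the proof. ∎

**Proof of Lemma 5.6.** We first note that
$$
\|\Delta_{k+1}-\Delta_k\|+\|\Gamma_{k+1}-\Gamma_k\|\le C\alpha_k. \tag{12}
$$
For $\Delta$, this follows from (2). For the two-timescale $\Gamma$ and $k<M$, it follows from $\Gamma_0=\Delta_0$, $\Gamma_{k+1}=\Delta_k$ and (11). For $k\ge M$, it follows from $\beta_k\le\alpha$. So Lemma 5.5 applies, after scaling, to every coordinate of $\Delta$ and $\Gamma$.

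On the event $z_n=i$,
$$
\Delta_{n+1}(i)-\Delta_n(i)=\alpha_n\Big(\frac{\widehat F(w_n,i,s_{n+1})}{x_n(i)}-1\Big)+O(\alpha_n^2).
$$
Given $\mathcal F_n$, the bracket has mean $e^{\Theta_n(i)-\Delta_n(i)}-1$. By the mean value theorem, this equals $\zeta\,(\Theta_n(i)-\Delta_n(i))$ for some $\zeta\in[U^{-2},U^2]$.

Since $p$ is even, convexity gives $ps^{p-1}(t-s)\le t^p-s^p$ for all real $s,t$. Taylor's formula and then Young's inequality give, on $z_n=i$,
$$
\begin{aligned}
\mathbb E[\Delta_{n+1}(i)^p\mid\mathcal F_n]-\Delta_n(i)^p
&\le\alpha_n\Big[U^2\gamma^p\|\Gamma_n\|^p-U^{-2}\Delta_n(i)^p+C\alpha_n\big(|\Delta_n(i)|+\alpha_n\big)^{p-2}\Big]\\
&\le\alpha_n\Big[U^2\gamma^p\sum_j\Gamma_n(j)^p-\tfrac12U^{-2}\Delta_n(i)^p+C\alpha_n^{p/2}\Big].
\end{aligned}
$$
On $z_n\ne i$, the coordinate does not change.

Put $u_n(i)=\mathbb E\Delta_n(i)^p$ and $\bar u_n=\max_j\mathbb E\Gamma_n(j)^p$. Lemma 5.5 implies
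$$
\mathbb E[\Delta_n(i)^p\mid z_n=i]\ge\tfrac12u_n(i)-C\alpha_n^p,\qquad \mathbb E[\Gamma_n(j)^p\mid z_n=i]\le2\bar u_n+C\alpha_n^p .
$$
Let $c_0=1/(4U^2)$. The choice of $p$ ensures $2U^2d\gamma^p\le c_0/4$. Hence, for some constant $C_1$,
$$
u_{n+1}(i)\le(1-c_0\eta_i\alpha_n)\,u_n(i)+c_0\eta_i\alpha_n\Big(\frac{\bar u_n}4+C_1\alpha_n^{p/2}\Big). \tag{13}
$$

Define $b_n=\max\{4C_1,(2\ln U)^p\}\,\alpha_{\min\{n,m\}}^{p/2}$. For $n<m$, the identity $c_1=c_0/(2p)$ gives
$$
\frac{b_{n+1}}{b_n}=(1+c_1\lambda_n\alpha_n)^{-p/2}\ge1-\frac{c_0\delta\alpha_n}4\ge\frac12 .
$$
For $n\ge\min\{m,M\}$, the ratio equals $1$.

We claim that $u_n(i)\le b_n$ for all $i$, and that $\bar u_n\le2b_n$. This holds at $n=0$. If it holds at $n$, then (13) gives
$$
u_{n+1}(i)\le(1-c_0\eta_i\alpha_n/4)\,b_n\le b_{n+1}.
$$
For the one-timescale algorithm, $\Gamma=\Delta$, so the induction step is complete. For the two-timescale algorithm with $n<M$, we have $\bar u_{n+1}\le b_n\le2b_{n+1}$. With $n\ge M$, convexity gives $\bar u_{n+1}\le(1-\beta_n)2b_n+\beta_nb_n\le2b_{n+1}$.

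This proves the claim. Summing over the at most $d$ coordinates and applying Jensen's inequality proves the lemma. ∎

**Proof of Lemma 5.7.** For $n\ge M$, Lemma 5.6 gives
$$
\mathbb E\|\Delta_n\|^2+\mathbb E\|\Gamma_n\|^2\le C\alpha. \tag{14}
$$
Let $y_n=(x_n-F(w_n))\oslash x^*=e^{\Delta_n}-e^{\Theta_n}$. This vector is bounded and $\mathcal F_n$-measurable. By (1) and (12), its increments are at most $C\alpha$ for $n\ge M$.

*Sums over windows.* We first show that, for any $\ell$ consecutive indices in $[M,2M)$,
$$
\mathbb E\Big\|\sum_ny_n\Big\|\le C\Big(\frac1{\delta\sqrt\alpha}+\sqrt{\frac\ell\delta}+\ell\alpha\Big). \tag{15}
$$
Fix a pair $i$. Following the Poisson-equation method (Benveniste, Métivier, and Priouret 1990), put $f(z)=\sum_{t\ge0}(P^t(z,i)-\eta_i)$. Then $f(z)-Pf(z)=\mathbf 1\{z=i\}-\eta_i$ and $\|f\|\le C$. By Lemma D.1,
$$
\mathbb E|f(z_n)|\le\eta_i\sum_{t\ge0}\sum_z\big|(P^*)^t(i,z)-\eta_z\big|\le C\eta_i .
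$$
Hence also $\mathbb Ef(z_n)^2\le C\eta_i$.

Rearranging (2) gives
$$
\eta_iy_n(i)=-\frac{x_{n+1}(i)-x_n(i)}{\alpha\,x^*(i)}+\xi_n-y_n(i)\big[f(z_n)-f(z_{n+1})\big],
$$
where
$$
\xi_n=\mathbf 1\{z_n=i\}\frac{\widehat F(w_n,i,s_{n+1})-F(w_n)(i)}{x^*(i)}-y_n(i)\big[f(z_{n+1})-Pf(z_n)\big].
$$
Sum over the window and bound the three terms in $L^1$.

- The first telescopes and contributes at most $C/\sqrt\alpha$, by (14).
- The $\xi_n$ are martingale differences with $\mathbb E\xi_n^2\le C\eta_i$. They contribute at most $C\sqrt{\ell\eta_i}$.
- By summation by parts, the third contributes at most $C\eta_i(1+\ell\alpha)$.

Dividing by $\eta_i\ge\delta$ and summing over $i$ proves (15).

*One-timescale algorithm.* We use the linearization of Naskar et al. (2026). If $\|x-x^*\|<\chi/2$, then $x$ and $x^*$ have the same greedy actions. On this neighborhood, $F(x)\oslash x^*=\widetilde P(x\oslash x^*)^\gamma$ for a fixed nonnegative matrix $\widetilde P$. Since $F(x^*)=x^*$, this matrix is stochastic. Taylor's formula gives
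$$
y_n=(I-\gamma\widetilde P)(x_n\oslash x^*-\mathbf 1)+O(\|\Delta_n\|^2).
$$
Outside the neighborhood, the same estimate holds because all terms are bounded and $\|\Delta_n\|\ge c$. Average over $M\le n<2M$. The lemma now follows from $\|(I-\gamma\widetilde P)^{-1}\|\le1/(1-\gamma)$, (14) and (15).

*Two-timescale algorithm.* The slow recursion averages the tracking error, as in the asymptotic theory of Mokkadem and Pelletier (2006). Here we do not need $F$ to be differentiable. Define $V_M=0$ and $V_{n+1}=(1-\beta_n)V_n+\beta_ny_n$.

By (4), $1/\beta_{k+1}-1/\beta_k\le1$ for $k\ge M$. So the weight of $y_k$ in $V_n$ is non-decreasing in $k$. For $n>M$ we can therefore write
$$
V_n=\sum_{\ell=1}^{n-M}a_\ell\,(y_{n-\ell}+\dots+y_{n-1}),\qquad a_\ell\ge0,\quad\sum_\ell a_\ell=\beta_{n-1}\le2\beta_n,\quad\sum_\ell\ell a_\ell\le1 .
$$
By (15) and Cauchy–Schwarz,
$$
\mathbb E\|V_n\|\le C\omega_n,\qquad \omega_n:=\frac{\beta_n}{\delta\sqrt\alpha}+\sqrt{\frac{\beta_n}\delta}+\alpha .
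$$

Expanding the exponentials in $y_n$ gives $\Delta_n=\Theta_n+y_n+O(\|\Delta_n\|^2+\|\Gamma_n\|^2)$. Also, $\Gamma_{n+1}=(1-\beta_n)\Gamma_n+\beta_n\Delta_n$ and $\|\Theta_n\|\le\gamma\|\Gamma_n-V_n\|+\|V_n\|$. Together with (14), these show that $D_n:=\mathbb E\|\Gamma_n-V_n\|$ satisfies
$$
D_{n+1}\le\big(1-(1-\gamma)\beta_n\big)D_n+C\beta_n\omega_n .
$$
We have $D_M\le C\sqrt\alpha\le C\omega_M$. Moreover, (4) gives
$$
\frac{\omega_{n+1}}{\omega_n}\ge\frac{\beta_{n+1}}{\beta_n}\ge1-\frac{(1-\gamma)\beta_n}2 .
$$
By induction, $D_n\le C\omega_n$ for a sufficiently large constant $C$. Hence $\mathcal E=\mathbb E\|\Gamma_{2M}\|\le C\omega_{2M}$. Since $\beta_{2M}\le C/N$, the lemma follows. ∎

## Appendix D: A Technical Lemma

**Lemma D.1 (Mixing of the Reversed Chain).** Let $\bar\rho=(1+\rho)/2$. There is a constant $C$, depending only on $d$ and $\rho$, such that for all $i$ and $t\ge0$,
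$$
\sum_z\big|(P^*)^t(i,z)-\eta_z\big|\le C\bar\rho^{\,t}.
$$

**Proof.** The case $t=0$ is immediate. Let
$$
B=P^*-\mathbf 1\eta^\top=\operatorname{diag}(\eta)^{-1}(P-\mathbf 1\eta^\top)^\top\operatorname{diag}(\eta).
$$
Then $B^t=(P^*)^t-\mathbf 1\eta^\top$ for $t\ge1$. By Assumption 1, $P-\mathbf 1\eta^\top$ has spectral radius at most $\rho$, and hence so does $B$.

On the circle $|\zeta|=\bar\rho$, we therefore have $|\det(\zeta I-B)|\ge(\bar\rho-\rho)^d$. The entries of $B$ lie in $[-1,1]$, so Cramer's rule bounds $\|(\zeta I-B)^{-1}\|$ on this circle in terms of $d$ and $\rho$ alone. Cauchy's formula
$$
B^t=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\bar\rho}\zeta^t(\zeta I-B)^{-1}\,d\zeta
$$
gives the claim. ∎
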